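\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf A Power-Law Dichotomy for Learning Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks are computationally hard to learn from Gaussian data, even when their weights are nondegenerate. Gaussian inputs, however, all have about the same magnitude, and it has been proposed that data spread over many scales can be learned hierarchically, starting from the smallest examples. This paper determines which distributions of scales make well-conditioned deep networks tractable. We consider bias-free $\tanh$ networks of unknown architecture and unbounded depth, labels with unit Gaussian noise, and Gaussian inputs multiplied by a random scale $S$. If $\Pr(t^c\le S\le t)\ge t^c$ for some $c$ and all small $t$, then a small-to-large curriculum recovers all weights in polynomial time, with an exponent that does not depend on the depth. If this power-law condition fails, then even weak prediction is impossible in polynomial time, under a standard cryptographic assumption. For example, the same networks are easy to learn from multivariate Laplace inputs and hard to learn from Gaussian or Student inputs. We also prove that a small random perturbation makes every stable residual network with $d$ inputs, $p\le d$ outputs and up to $\min\{pd,d^2/6\}$ neurons well conditioned.
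\end{abstract}

\section{Introduction}
\subsection{Background}
A neural network can be learned from polynomially many examples if computation is free. When running time counts, assumptions on both the data and the target are needed. For one hidden layer, Gaussian inputs and nondegenerate weights are enough \cite{JSA,ATV}. For deeper networks they are not: cryptographic lower bounds hold under Gaussian inputs \cite{DV,CGKM}, even when the weights are nondegenerate \cite{DSV}. Some further property of the data is therefore required.

Asadi \cite{Asadi} singled out one such property: data instances occur at many scales of magnitude, for example according to a power law. A smooth target is nearly linear on small inputs, so a learner can begin there and work outward through the dilations $f(\gamma x)/\gamma$. That paper proves risk bounds for a residual model whose levels are drawn one after another from Gibbs measures. The computational savings it describes concern inference and the reuse of trained levels.

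Can multiscale data change the complexity of training itself, from intractable to polynomial? If so, how rich must the distribution of scales be? We answer both questions for a class of deep networks that includes typical residual networks.

\subsection{Overview of This Paper}
Our setting has two parts.
\begin{enumerate}[(a)]
\item Data instances are $X=SZ\in\R^d$, where $Z$ is standard Gaussian and the scale $S>0$ is independent of $Z$, with a fixed law $\rho$. By Schoenberg's theorem \cite{Sch}, every rotation-invariant family of laws that is consistent across dimensions and has no atom at zero is of this form. Labels are $f(X)$ plus standard Gaussian noise.
\item The target $f$ is a feedforward $\tanh$ network without biases, with arbitrary skip connections. Its size, its gain and its condition number are at most $K$. The gain bounds the amplification of signals inside the network. The condition number measures how distinct the neurons are in the network linearized at the origin. The learner knows $K$ but not the architecture.
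\end{enumerate}
We call $\rho$ \emph{multiscale} if there is $c>1$ such that
\begin{equation}\label{eq:multi}
\rho\big([t^c,t]\big)\ge t^c\qquad\text{for all }0<t\le 1/c .
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that \emph{these networks are learnable in polynomial time if and only if $\rho$ is multiscale}. The ``if'' part is unconditional. The ``only if'' part assumes that pseudorandom functions of logarithmic depth exist. The result has the following features.
\begin{enumerate}
\item {\bf Unbounded Depth and Noisy Labels:} The algorithm uses independent random examples with constant noise. The exponent of its running time depends only on $c$.
\item {\bf Easy-to-Hard Generalization:} Training passes through three scales. The smallest yields the linear part of $f$, the second the directions of the neurons, and the third their lengths and wiring. The output satisfies $|\hat f(x)-f(x)|\le\epsilon|x|$ on all of $\R^d$.
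\item {\bf A Matching Lower Bound:} If \eqref{eq:multi} fails, no polynomial-time algorithm predicts even a scalar label to constant accuracy. The bound on the condition number is also needed: without it, learning is hard for every $\rho$ (Proposition~\ref{prop:cond}).
\item {\bf Typical Residual Networks Are Covered:} A small random perturbation of any stable residual network with at most $\min\{pd,d^2/6\}$ neurons has polynomial condition number (Theorem~\ref{thm:smooth}). With $p=d$ outputs, this allows $d/6$ layers of width $d$. Stability holds for near-identity layers with logarithmic total norm.
\end{enumerate}

The results have limits. The polynomials have large degree. We use the absence of biases and the oddness of the activation. Networks with two or more hidden layers and no skip connections are degenerate in our sense. Finally, the lower bound concerns well-conditioned networks, and we do not prove it for networks in which every weight has been randomly perturbed.

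The small-to-large viewpoint comes from \cite{Asadi}. Dilations and the bias-free $\tanh$ residual architecture appear in the work of Bartlett, Evans and Long \cite{BEL}.

\subsection{Further Related Work}
Known algorithms that learn deep networks from random examples include one that is exponential in the network size \cite{CKM}, one for quadratic networks of slowly growing depth \cite{AZL}, and an approximation scheme for random networks of constant depth \cite{DSV2}. Curricula are known to help gradient methods learn parities \cite{CM,ACL}. Recently, Asadi \cite{Asadi2} showed that a multiscale path can reduce the sample complexity of a fixed local learner. We know of no earlier characterization of the scale distributions under which a class of deep networks is efficiently learnable.

Fefferman \cite{Fef} proved that a generic $\tanh$ network is determined by its function. Our effective input weights are the entangled weights of Fiedler et al.\ \cite{FFKR}, who recover them from actively sampled Hessians and complete the network heuristically. They observe experimentally that this works for up to order $pd$ neurons. Query algorithms for certain deep polynomial networks are given in \cite{TCDF}. The parameter extraction method of \cite{Ext} identifies the feed-forward neurons of a deep transformer from cubic coefficients and orders the layers through pairwise interactions. Section~\ref{sec:exp} has the same general plan, which we do not claim as new. What we need from it is error amplification that is polynomial uniformly in the depth.

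The tensor step is a form of the FOOBI algorithm \cite{FOOBI}, followed by simultaneous diagonalization \cite{LRA}. For generic and smoothed analyses of FOOBI, see \cite{MSS,BCPV,JLV}. In the lower bound, the idea of suppressing a secret circuit near the coordinate hyperplanes is due to Daniely and Vardi \cite{DV}; see also \cite{CGKM}. Our construction has to do this without biases, at all large scales at once, and while staying well conditioned at the origin.

\subsection{Organization of This Paper}
Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:exp} reconstructs a network from three Taylor coefficients. Section~\ref{sec:alg} describes the learning algorithm. Section~\ref{sec:analysis} analyzes it and proves the dichotomy. Section~\ref{sec:res} treats residual networks, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}
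We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. For a finite family of vectors, $\smin(y_i):=\min_{|c|=1}|\sum_ic_iy_i|$. The space $\Sy^k$ of homogeneous polynomials of degree $k$ on $\R^d$ is identified with the symmetric tensors of order $k$. We put $b\wedge b':=b\otimes b'-b'\otimes b$. The letter $\Delta$ always denotes a diagonal matrix with entries in $[0,1]$, and $C$ denotes a sufficiently large absolute constant. Accuracy and confidence parameters $\epsilon,\delta$ lie in $(0,1)$. Algorithms read real numbers to polynomially many bits.

\begin{definition}[Network and Gain]
A network with $d$ inputs, $N$ neurons and $p$ outputs is a tuple of matrices $(A,B,D,W)$, where $W\in\R^{N\times N}$ is strictly lower triangular for some ordering of the neurons. It computes
\begin{equation}\label{eq:net}
z=Bx+W\tanh z,\qquad f(x)=Dx+A\tanh z .
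\end{equation}
Its gain is the largest of $\|A\|$, $\|B\|$, $\|D\|$, $\|W\|$ and $\sup_\Delta\|(I-W\Delta)^{-1}\|$.
\end{definition}

Permuting the neurons, or negating all weights into and out of one neuron, does not change $f$. A network is \emph{$\epsilon$-close} to another if, after these operations, their four matrices differ by at most $\epsilon$ in operator norm.

\begin{definition}[Effective Weights and Condition Number]
Let $G:=(I-W)^{-1}$. The effective weights of neuron $v$ are the column $a_v\in\R^p$ of $AG$ and the row $b_v\in\R^d$ of $GB$. Put $\ell_v(x):=\langle b_v,x\rangle$. The condition number is the largest value of $1/\smin$ over the four families
\begin{align*}
&\mathrm{(C1)}\quad (a_v\otimes b_v)_v, &&\mathrm{(C2)}\quad (b_v\otimes b_v)_v,\\
&\mathrm{(C3)}\quad \big((b_u\wedge b_v)^{\otimes2}\big)_{u<v}, &&\mathrm{(C4)}\quad (a_v\otimes\ell_v^2\ell_u^3)_{u,v}.
\end{align*}
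For $K\ge2$, the class $\Net(K)$ consists of the networks for which $d$, $p$, $N$, the gain and the condition number are at most $K$.
\end{definition}

The familiar full-rank assumption is a special case.

\begin{lemma}[Independent Neurons]\label{lem:indep}
If $\smin(b_v)\ge1/K$ and $|a_v|\ge1/K$ for all $v$, then the condition number is at most $K^C$.
\end{lemma}
\begin{proof}
Some linear map of norm at most $K$ sends the $b_v$ to the standard basis of $\R^N$. Applying it in every $\R^d$ factor is an operation of norm at most $K^5$. It turns each of the four families into mutually orthogonal vectors of length $\Omega(1/K)$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
Let $f\in\Net(K)$. The derivatives of $f$ of orders $1,\dots,7$ are bounded by $K^C$ on $\R^d$. If a network $\hat f$ is $\epsilon$-close to $f$ and $\epsilon\le1/(2K)$, then $|\hat f(x)-f(x)|\le K^C\epsilon|x|$ for all $x$.
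\end{lemma}
\begin{proof}
Differentiate \eqref{eq:net} $k$ times in a unit direction $e$. With $\Delta=\diag(\tanh'z)$, this gives $(I-W\Delta)z'=Be$ and, for $k\ge2$, $(I-W\Delta)z^{(k)}=Wr_k$. Each entry of $r_k$ is a polynomial of degree at most $k$, with bounded coefficients, in the corresponding entries of $z',\dots,z^{(k-1)}$. Induction on $k\le7$ proves the first claim.

By the mean value theorem, $|z|\le K^2|x|$ and, for some $\Delta$,
\[
(I-W\Delta)(\hat z-z)=(\hat B-B)x+(\hat W-W)\tanh\hat z .
\]
Thus $|\hat z-z|\le K\epsilon(|x|+|z|+|\hat z-z|)$, and the second claim follows.
\end{proof}

Part (a) of the next lemma combines the theorems of Weyl and Wedin \cite{SS}. Part (b) follows from the Bauer--Fike theorem and integration of the resolvent over a circle of radius $g/2$.

\begin{lemma}[Matrix Perturbation]\label{lem:pert}
Let $\|\hat M-M\|\le\eta$.
\begin{enumerate}[(a)]
\item Suppose the nonzero singular values of $M$ are at least $g\ge4\eta$. Discarding the singular values of $\hat M$ below $g/2$ gives a matrix of the same rank as $M$. Its row-space and kernel projections are within $C\eta/g$ of those of $M$, and its pseudoinverse is within $C\eta/g^2$ of $M^+$.
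\item Suppose $M$ has a basis of eigenvectors with condition number $\kappa$. Every eigenvalue of $\hat M$ is within $\kappa\eta$ of an eigenvalue of $M$. If $\lambda$ is a simple eigenvalue of $M$ at distance at least $g\ge4\kappa\eta$ from the others, then $\hat M$ has exactly one eigenvalue within $g/2$ of $\lambda$, and the two spectral projections differ by at most $4\kappa^2\eta/g$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Anticoncentration]\label{lem:cw}
Let $g$ be a homogeneous polynomial of degree $1\le k\le6$ with a coefficient of absolute value at least $a$. If $y$ is uniform on an axis-parallel cube of side $\tau$, then $\Pr(|g(y)|\le\gamma a\tau^k)\le C\gamma^{1/k}$ for all $\gamma>0$.
\end{lemma}
\begin{proof}
Pair $g$ with the product of Legendre polynomials on the cube that has the multi-index of this coefficient. All other monomials of $g$ are orthogonal to it, so $\|g\|_{L^2}\ge a\tau^k/C$. The Carbery--Wright inequality \cite{CW} states that $\Pr(|g|\le\gamma\|g\|_{L^2})\le Ck\gamma^{1/k}$ under every log-concave law.
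\end{proof}

The lower bounds use the following assumption. It holds if there are pseudorandom functions in $\mathsf{NC}^1$ secure against polynomial-size circuits. These exist, for instance, under the decisional Diffie--Hellman or factoring assumptions \cite{NR}.

\begin{assumption}[Unpredictable Formulas]\label{ass}
There are distributions over Boolean formulas $\Phi:\{\pm1\}^n\to\{\pm1\}$ of fan-in two and depth $O(\log n)$ with the following property. No polynomial-size circuit family, given polynomially many pairs $(\zeta,\Phi(\zeta))$ with independent uniform $\zeta$, predicts $\Phi$ at a fresh uniform point with probability at least $2/3$ for infinitely many $n$.
\end{assumption}

\section{Small-Scale Expansions of Deep Networks}\label{sec:exp}
Since $f$ is odd, its dilations have an expansion
\[
f(\gamma x)/\gamma=f_1(x)+\gamma^2f_3(x)+\gamma^4f_5(x)+O(\gamma^6),\qquad f_k\in\R^p\otimes\Sy^k .
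\]
In this section, we show that these three coefficients determine the network stably, whatever its depth.

\begin{proposition}\label{prop:exp}
We have $f_1=D+AGB$ and
\[
f_3=-\frac13\sum_va_v\ell_v^3,\qquad
f_5=\frac2{15}\sum_va_v\ell_v^5+\frac13\sum_{u\ne v}G_{vu}\,a_v\ell_v^2\ell_u^3 .
\]
\end{proposition}
\begin{proof}
Let $\phi(t):=\tanh t-t=-t^3/3+2t^5/15+O(t^7)$. Since $GW=G-I$, equation \eqref{eq:net} becomes
\[
z=GBx+(G-I)\phi(z),\qquad f(x)=(D+AGB)x+AG\phi(z).
\]
The matrix $G-I$ has zero diagonal. Hence $z_v=\ell_v-\frac13\sum_{u\ne v}G_{vu}\ell_u^3+O(|x|^5)$. Substituting this into $\phi(z_v)$ gives the result.
\end{proof}

\begin{theorem}\label{thm:jet}
There is a randomized algorithm with the following property. Let $f\in\Net(K)$. Given $K,\epsilon,\delta$ and tensors with
\[
|\hat f_k-f_k|\le\eta:=\epsilon(\delta/K)^C,\qquad k=1,3,5,
\]
it returns a network that is $\epsilon$-close to $f$ with probability at least $1-\delta$. Its running time is polynomial in $d$, $p$ and $\log(K/\epsilon\delta)$.
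\end{theorem}
\begin{proof}
Write $P$ for explicit quantities of the form $(K/\delta)^{O(1)}$. We say that an object is \emph{known} if we can compute it with error at most $P\eta$. The gain gives $|a_v|,|b_v|\le K^2$, and (C1) then gives $|a_v|,|b_v|\ge K^{-3}$. Let $q_v:=b_v\otimes b_v$, and let $Q$ be the matrix with columns $q_v$.

\emph{Step 1: the span of the $q_v$.}
View $-3f_3$ as the $pd\times d^2$ matrix $\sum_v(a_v\otimes b_v)q_v^{\top}$. By (C1) and (C2), it has rank $N$, its nonzero singular values are at least $K^{-2}$, and its row space is $\mathcal U:=\spn(q_v)$. By Lemma~\ref{lem:pert}(a), we obtain $N$ exactly, and the orthogonal projection $\Pi_{\mathcal U}$ is known.

\emph{Step 2: the span of the $q_v\otimes q_v$.}
Call this span $\mathcal V$. On tensors of order four, define
\[
H:=(I-\Pi_{\mathcal U}\otimes\Pi_{\mathcal U})+(I-\Pi_{\Sy^4}).
\]
This operator is positive semidefinite and vanishes on $\mathcal V$. Let $T$ be any tensor and put $\gamma^2:=\langle T,HT\rangle$. The tensor
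\[
T':=(\Pi_{\mathcal U}\otimes\Pi_{\mathcal U})T=\sum_{u,v}c_{uv}\,q_u\otimes q_v
\]
is within $\gamma$ of $T$ and within $2\gamma$ of $\Sy^4$. Consider the two linear maps that send $T$ to the tensors with $(i,j,k,l)$ entries
\[
T_{ijkl}-T_{klij}\qquad\text{and}\qquad T_{ikjl}-T_{jkil}-T_{iljk}+T_{jlik}.
\]
Both vanish on $\Sy^4$, and the second sends $q_u\otimes q_v$ to $(b_u\wedge b_v)^{\otimes2}$. Applying them to $T'$ yields
\[
\Big|\sum_{u,v}(c_{uv}-c_{vu})\,q_u\otimes q_v\Big|\le4\gamma,\qquad
\Big|\sum_{u<v}(c_{uv}+c_{vu})(b_u\wedge b_v)^{\otimes2}\Big|\le8\gamma .
\]
By (C2) and (C3), $|c_{uv}|\le P\gamma$ whenever $u\ne v$. So $T$ is within $P\gamma$ of $\mathcal V$. It follows that $\ker H=\mathcal V$ and that the nonzero eigenvalues of $H$ are at least $1/P$. By Lemma~\ref{lem:pert}(a), $\Pi_{\mathcal V}$ is known.

\emph{Step 3: the directions.}
Apply $\Pi_{\mathcal V}$ to two independent standard Gaussian tensors. As $d^2\times d^2$ matrices, the results are
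\[
M=Q\diag(g)Q^{\top},\qquad M'=Q\diag(g')Q^{\top}.
\]
Here $g$ and $g'$ are independent centered Gaussian vectors. Their covariance is the inverse Gram matrix of $(q_v\otimes q_v)_v$, whose spectrum lies in $[1/P,P]$. With probability at least $1-\delta$, the two tensors have norm at most $P$, all $|g_v|$ and $|g'_v|$ lie in $[1/P,P]$, and $|g_ug'_v-g_vg'_u|\ge1/P$ for all $u\ne v$. (For the last bound, condition on $g'$.) On this event, the matrix
\[
MM'^+=Q\diag(g_v/g'_v)Q^+
\]
is known. Its $N$ nonzero eigenvalues are $1/P$-separated from each other and from zero. The $q_v$, together with an orthonormal basis of $\mathcal U^\perp$, form a basis of eigenvectors with condition number at most $P$. By Lemma~\ref{lem:pert}(b), the lines $\R q_v$ are known. Hence the vectors $e_v:=b_v/|b_v|$ are known up to order and sign. The symmetries of the network absorb this ambiguity.

\emph{Step 4: the lengths and the wiring.}
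Put $r_v:=|b_v|$, $\lambda_v(x):=\langle e_v,x\rangle$ and $\alpha_v:=r_v^3a_v$. By Proposition~\ref{prop:exp},
\[
-3f_3=\sum_v\alpha_v\lambda_v^3,\qquad f_5=\sum_{u,v}\theta_{vu}\,\alpha_v\lambda_v^2\lambda_u^3,
\]
where
\[
\theta_{vv}=\frac{2r_v^2}{15},\qquad \theta_{vu}=\frac{G_{vu}r_u^3}{3r_v}\quad(u\ne v).
\]
The first identity is a linear system for the $\alpha_v$. Its least singular value is at least $1/P$, because (C2) gives $|\sum_vc_vq_v\otimes b_v|^2\ge K^{-2}\sum_vc_v^2r_v^2$. The second is then a linear system for the $\theta_{vu}$, with least singular value at least $1/P$ by (C4). So $\alpha$ and $\theta$ are known. From them we get $r_v$, $a_v$, $b_v$ and $G$, whose diagonal entries equal $1$.

\emph{Step 5: the weights.}
Since $\|G^{-1}\|\le1+K$, the matrices
\[
W=I-G^{-1},\quad A=(AG)G^{-1},\quad B=G^{-1}(GB),\quad D=f_1-AGB
\]
are known. Set to zero every estimated entry of $W$ whose magnitude does not exceed its error bound. This at most doubles the entrywise error. The surviving entries are true edges, so the estimate is acyclic.

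The number of steps does not depend on the network, so the final error is $P\eta\le\epsilon$. Each step consists of linear algebra in dimension $(dp)^{O(1)}$ with $O(\log(K/\epsilon\delta))$ bits of accuracy.
\end{proof}

\section{The Proposed Learning Algorithm}\label{sec:alg}
The algorithm applies to any rotation-invariant input law $\mu$ on $\R^d$. It observes independent pairs $(X,Y)$ with $X\sim\mu$ and $Y=f(X)+\xi$. The noise $\xi$ is independent of $X$, with mean zero and covariance at most $\nu^2I$.

Fix $c>1$ and a number $0<t_5\le\epsilon(\delta/K)^C$. Define
\[
t_3:=t_5^{4c+2},\qquad t_1:=t_3^{4c+2},\qquad m:=\big\lceil Cd^{10}/\delta+\nu^2t_1^{-10c-4}\big\rceil .
\]
The three training domains are the shells
\[
\X_k:=\{x:\ t_k^c\le|x|\le t_k\},\qquad k=1,3,5.
\]
For $k=1,3,5$ in this order, take the first $m$ examples that fall in $\X_k$ and fit what the earlier levels left unexplained:
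\begin{equation}\label{eq:ls}
\hat f_k:=\operatorname*{arg\,min}_{g\in\R^p\otimes\Sy^k}\ \sum_{i=1}^m|X_i|^{-2k}\Big|Y_i-\sum_{j<k}\hat f_j(X_i)-g(X_i)\Big|^2 .
\end{equation}
Here $j$ runs over odd degrees. Finally, apply Theorem~\ref{thm:jet} to $\hat f_1,\hat f_3,\hat f_5$.

\section{Analysis of the Learning Problem}\label{sec:analysis}
In Subsection~\ref{sec:upper}, we show that the algorithm succeeds as soon as the three shells are populated. In Subsection~\ref{sec:lower}, we construct well-conditioned networks that hide a formula at all large scales, and we deduce the dichotomy.

\subsection{Learning from Multiscale Data}\label{sec:upper}
\begin{theorem}\label{thm:learn}
Let $f\in\Net(K)$ and $\pi:=\min_k\mu(\X_k)>0$. From $\lceil Cm/(\delta\pi)\rceil$ examples, with probability at least $1-\delta$, the algorithm returns a network $\hat f$ that is $\epsilon$-close to $f$ and satisfies
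\[
|\hat f(x)-f(x)|\le\epsilon|x|\qquad\text{for all }x\in\R^d .
\]
Its running time is polynomial in the number of examples, $p$ and $c\log(1/t_1)$.
\end{theorem}
\begin{proof}
Again let $P$ denote $(K/\delta)^{O(1)}$. By Markov's inequality for the waiting times, every shell receives $m$ examples, except with probability $\delta/10$. The directions $\Theta_i:=X_i/|X_i|$ of the first $m$ examples in a shell are independent and uniform on the sphere.

Let $\psi$ be the vector of an orthonormal basis of $\Sy^k$ in $L^2$ of the sphere. Rotation invariance gives $|\psi|^2\equiv\dim\Sy^k\le d^5$ on the sphere. By this identity and polarization, the $L^2$, supremum and tensor norms on $\Sy^k$ agree up to factors $P$. The matrix $\Sigma:=\frac1m\sum_i\psi(\Theta_i)\psi(\Theta_i)^{\top}$ satisfies $\E|\Sigma-I|^2\le d^{10}/m$. So $\Sigma\succeq I/2$, except with probability $\delta/10$.

We prove by induction that $|\hat f_k-f_k|\le t_k$. On $\X_k$, write
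\[
|X_i|^{-k}\Big(Y_i-\sum_{j<k}\hat f_j(X_i)\Big)=f_k(\Theta_i)+\beta_i+|X_i|^{-k}\xi_i .
\]
Taylor's theorem, Lemma~\ref{lem:reg} and the induction hypothesis give
\[
|\beta_i|\le Pt_k^2+\sum_{j<k}t_jt_k^{-4c}\le(P+2)t_k^2 .
\]
In the basis $\psi$, the error of \eqref{eq:ls} equals
\[
\Sigma^{-1}\frac1m\sum_i\psi(\Theta_i)\big(\beta_i+|X_i|^{-k}\xi_i\big)^{\top}.
\]
The noise part of this average has second moment at most $d^5p\nu^2t_k^{-10c}/m\le d^5p\,t_k^4$. Except with a further probability $\delta/10$, we conclude that $|\hat f_k-f_k|\le Pt_k^2\le t_k$.

Now apply Theorem~\ref{thm:jet} with failure probability $\delta/10$ and with the accuracy $\epsilon K^{-O(1)}$ required by Lemma~\ref{lem:reg}. This is permitted when the constant in the choice of $t_5$ is large enough.
\end{proof}

\begin{example}\rm
As in \cite{Asadi}, let $|X|$ have density proportional to $r^{-\alpha}$ on $[r_0,R]$, with $\alpha\ge1$ and $R\ge1$. Take $c=2$. If $r_0$ is at most a sufficiently large fixed power of $\epsilon\delta/K$, then the three shells lie in the support and $\pi\ge(r_0/R)^{1+\alpha}$. With unit noise, learning takes time $(R/r_0)^{O(\alpha)}$. For $\alpha=1$ we have $\pi\ge\log2/\log(R/r_0)$. With exact labels, the time is then polynomial in $d$, $p$, $1/\delta$ and $\log(R/r_0)$, so the gain and the condition number may be exponentially large.
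\end{example}

\subsection{Necessity of the Power Law}\label{sec:lower}
In this subsection, $n$ is the input length in Assumption~\ref{ass} and is taken to be large. We write each formula $\Phi$ as a full binary tree of AND and OR gates with literals at the leaves, of a depth $O(\log n)$ that depends only on $n$. The value $+1$ means true.

We build a network with inputs $x_0,\dots,x_n$, $y_1,\dots,y_n$, and one \emph{private input} $\omega_v$ for each neuron $v$. Let $M:=n^4$. Every pre-activation below, other than those of $u_1,\dots,u_n$, contains an additional term $n^{-8}\omega_v$ that we do not display.

The \emph{secret part} evaluates $\Phi$. A leaf with literal $\pm\zeta_i$ becomes a neuron $\tanh(\pm Mx_i)$. A gate with children $g,g'$ becomes $\tanh(3(g+g'+g''))$. Here $g''$ is a new neuron, equal to $\tanh(Mx_0)$ for OR and to $\tanh(-Mx_0)$ for AND. If $g_*$ is the root, we put $u_0:=\tanh(ng_*)$.

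The \emph{public part} does not depend on $\Phi$. For $1\le j\le n$ and $0\le i\le n$, its neurons are
\[
c_j:=\tanh(My_j),\qquad e_{ij}^{\pm}:=\tanh(c_j\pm Mx_i),\qquad u_j:=\tanh(u_{j-1}+E_j),
\]
where
\[
E_j:=n\sum_{i=0}^n(e_{ij}^++e_{ij}^-)+n^{-2}\omega_{u_j}.
\]
The output is $f:=\sqrt{n+1}\,u_n$. The chain $u_1,\dots,u_n$ transmits signals without loss at the origin. Away from the origin, it has $n$ independent chances to block $u_0$ when the secret part is not saturated.

Let $\Gamma(x,u)$ be the output on input $x$ when $u_0$ is overwritten by $u\in[-1,1]$. This function does not depend on $\Phi$. With $s_i:=\sign x_i$, define
\[
F(x):=s_0\,\Phi(s_0s_1,\dots,s_0s_n).
\]

\begin{lemma}[Hidden Formula]\label{lem:hard}
The following hold uniformly in $\Phi$.
\begin{enumerate}[(i)]
\item The network belongs to $\Net(n^{O(1)})$.
\item For every $s\ge1/n$, we have $|f(sZ)-\Gamma(sZ,F(sZ))|\le e^{-n/20}$ with probability at least $1-2(2/3)^n$.
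\item For every fixed $\rho$, the input $X=SZ$ satisfies $F(X)f(X)\ge3/4$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) All nonzero entries of $W$ are at least $1$. The entry $G_{vu}$ is the total weight of the paths from $u$ to $v$, and it dominates the corresponding entry of $(I-W\Delta)^{-1}$. There are at most $2(n+1)$ such paths, each of weight at most $3^{O(\log n)}n$. So the gain is polynomial. Every neuron has a path to $u_n$, so $a_v\ge1$. The private inputs give $B$ a diagonal block with entries at least $n^{-8}$, so $\smin(b_v)\ge n^{-8}/\|I-W\|$. Lemma~\ref{lem:indep} applies.

(ii) We start with two deterministic facts. First,
\begin{equation}\label{eq:safe}
\min_i|Mx_i|\ge2\ \text{ and }\ \max_v|\omega_v|\le n^5\quad\Longrightarrow\quad|u_0-F(x)|\le e^{-n}.
\end{equation}
Indeed, the leaves then have magnitude at least $0.9$. If the three inputs of a gate have magnitude at least $0.9$, their sum has the majority sign and magnitude at least $0.8$. The gate then has that sign and magnitude at least $\tanh2.3>0.9$. The resulting majority circuit is an odd function of $(s_0,\dots,s_n)$ and computes $\Phi$ when $s_0=1$. Hence it computes $F$, and \eqref{eq:safe} follows.

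Second, each step of the chain is $1$-Lipschitz, so $\Gamma(x,\cdot)$ is $\sqrt{n+1}$-Lipschitz. If some $|E_j|\ge n/20$, step $j$ has derivative $O(e^{-n/10})$, and $\Gamma(x,\cdot)$ varies by at most $e^{-n/20}$ over $[-1,1]$.

It therefore suffices to show that either some $|E_j|\ge n/20$ or the hypothesis of \eqref{eq:safe} holds. Suppose that $s>n^4$. Given all inputs except $\omega_{u_1},\dots,\omega_{u_n}$, the $E_j$ are independent Gaussians with standard deviation at least $n^2$. So some $|E_j|\ge n/20$, except with probability $2^{-n}$.

Suppose now that $1/n\le s\le n^4$. Then $\max_v|\omega_v|\le n^5$, except with probability $2Ne^{-n^2/2}$. The events $\{|My_j|\ge1,\ y_j\omega_{u_j}\ge0\}$ are independent, and each has probability at least $1/3$. So one of them occurs, except with probability $(2/3)^n$. For this $j$, the neuron $c_j$ has the sign of $y_j$ and $|c_j|\ge1/2$. We use the identity
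\begin{equation}\label{eq:bump}
\tanh(a+b)+\tanh(a-b)=\frac{2\sinh2a}{\cosh2a+\cosh2b}.
\end{equation}
It shows that every term $e_{ij}^++e_{ij}^-$ is within $2n^{-3}$ of a number with the sign of $y_j$. If some $|Mx_i|<2$, that number has magnitude at least $2\sinh1/(\cosh2+\cosh4)>0.07$, and so $|E_j|\ge n/20$. Otherwise the hypothesis of \eqref{eq:safe} holds.

(iii) With probability $1-o(1)$, we have $1/n\le S\le n^{1/4}$, $\min_i|Mx_i|\ge n$ and $\max_v|\omega_v|\le n^{1/3}$. Then \eqref{eq:bump} gives $|E_j|\le2n^{-5/3}$ for all $j$. By \eqref{eq:safe}, $u_n$ is within $3n^{-2/3}$ of the $n$th iterate of $\tanh$ at $F(X)$. Since $\tanh u\ge u/\sqrt{1+u^2}$ for $u\ge0$, this iterate has magnitude at least $1/\sqrt{n+1}$. Thus $F(X)f(X)\ge1-O(n^{-1/6})$.
\end{proof}

We can now state the main result. A \emph{weak predictor} for a class of scalar networks receives random examples and a fresh input $X$. For every $f$ in the class, it must output a number within $1/2$ of $f(X)$ with probability at least $3/4$. The logarithmic moment below only ensures that examples can be written with polynomially many bits.

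\begin{theorem}[Power-Law Dichotomy]\label{thm:main}
Fix a law $\rho$ on $(0,\infty)$ with $\E\log(1+S)<\infty$. Let the examples be $X=SZ$ and $Y=f(X)+\xi$, with $\xi$ standard Gaussian. Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[(a)]
\item The law $\rho$ is multiscale, that is, it satisfies \eqref{eq:multi} for some $c>1$.
\item Some algorithm, running in time polynomial in $K/(\epsilon\delta)$, returns for every $f\in\Net(K)$ a network that is $\epsilon$-close to $f$ with probability at least $1-\delta$.
\item The scalar networks in $\Net(K)$ have a weak predictor running in time polynomial in $K$.
\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold without Assumption~\ref{ass}.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let \eqref{eq:multi} hold with constant $c_0$, and let $t\le1/(2c_0\sqrt d)$. The event $1/2\le|Z|\le2\sqrt d$ has probability at least $1/3$. The independent event $t^{2c_0}\le S\le t^2$ has probability at least $t^{2c_0}$. Together they imply $t^{2c_0+1}\le|X|\le t$. Apply Theorem~\ref{thm:learn} with $c=2c_0+1$ and $t_5=\epsilon(\delta/K)^C/c_0$. Then $\pi\ge t_1^{2c_0}/3$, and all bounds are polynomial.

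(b)$\Rightarrow$(c). We have $|X|\le C_\rho\sqrt d$ with probability at least $0.9$, for a constant $C_\rho\ge1$. Take $\delta=0.1$ and $\epsilon=K^{-C}/C_\rho$, and use Lemma~\ref{lem:reg}.

(c)$\Rightarrow$(a). Suppose that $\rho$ is not multiscale and that a weak predictor exists. On the networks of Lemma~\ref{lem:hard}, it uses at most $n^{C_1}$ steps and examples. These networks satisfy $\E|f(sZ)|\le n^{C_2}s$ for all $s>0$. Fix $c:=C_1+C_2+2$, where $C_1,C_2\ge0$. Since \eqref{eq:multi} fails for every larger constant, there are arbitrarily small $t$ with $\rho([t^c,t])<t^c$. For such a $t$, put $n:=\lceil1/t\rceil$.

We convert a pair $(\zeta,\Phi(\zeta))$ into an example as follows. Draw $S$, $Z$ and $\xi$. Let $X$ be $SZ$ with the signs of $x_1,\dots,x_n$ reset so that $s_i=s_0\zeta_i$. Then $(S,X)$ has the correct law, and $F(X)=s_0\Phi(\zeta)$ is available. Give $X$ the label
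\[
\Gamma(X,F(X))+\xi\quad\text{if }S>t,\qquad\qquad\xi\quad\text{if }S\le t,
\]
with $\Gamma$ evaluated to accuracy $2^{-n}$. The total variation distance between unit Gaussians is at most the difference of their means. Considering the ranges $S<t^c$, $t^c\le S\le t$ and $S>t$, we find that the distance between a simulated and a true example is at most
\[
n^{C_2}t^c+t^c+e^{-\Omega(n)}=o(n^{-C_1}).
\]
The last term on the left comes from Lemma~\ref{lem:hard}(ii).

Convert the challenge point $\zeta$ into an input $X$ in the same way, and run the predictor to obtain $\hat y$. By Lemma~\ref{lem:hard}(iii), $s_0\sign\hat y=\Phi(\zeta)$ with probability at least $3/4-o(1)$.

By the logarithmic moment, all the draws have magnitude at most $\exp(n^{C_1+1})$ with probability $1-o(1)$. They are independent of $\Phi$ and of the points $\zeta$. By averaging, we may fix them, along with the coins of the predictor, and store polynomially many of their bits. This gives polynomial-size circuits that succeed with probability above $2/3$ for infinitely many $n$, contradicting Assumption~\ref{ass}.
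\end{proof}

\begin{example}\rm
If $\rho((0,t])\asymp t^a$ as $t\to0$, for some $a>0$, then $\rho$ is multiscale. This includes the multivariate Laplace law, for which $S^2$ is exponential. Gaussian inputs, Student inputs and log-normal scales are on the hard side, because $\rho((0,t])$ decays faster than every power of $t$. Plenty of small inputs is not enough either. The law with mass $2^{-k}$ at $2^{-k!}$, $k\ge1$, has $\rho((0,t])\ge t$ for all small $t$, but its gaps violate \eqref{eq:multi}.
\end{example}

No choice of $\rho$ can replace the assumption on the condition number.

\begin{proposition}\label{prop:cond}
Under Assumption~\ref{ass}, for every $\rho$ as in Theorem~\ref{thm:main}, scalar networks with $d$, $N$ and gain at most $K$ have no weak predictor running in time polynomial in $K$.
\end{proposition}
\begin{proof}
Let $g(u):=(u-\tanh u)/(1-\tanh1)$. This map is odd, increasing and $3$-Lipschitz on $[-1,1]$. It fixes $1$, and $|g(u)|\le u^2$ for $|u|\le1/2$. Modify the network in three ways. Delete the private inputs. Pass $u_0$ through $k:=\lceil\log_2n\rceil$ copies of $g$ before it enters the chain. In the neurons $c_j$, replace $M$ by a polynomial $M'\ge M$ so large that $|u_0|\le1/2$ whenever $\max_i|x_i|\le n^2/M'$.

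Each copy of $g$ is one neuron and a skip connection. The copies multiply the path sums by $2^{O(k)}$, so the gain stays polynomial. Let $\Gamma(x,u)$ now be the output when $u$ enters the chain.

If $S\ge n/M'$, then some $|M'y_j|\ge1$, except with probability $2^{-n}$. The argument using \eqref{eq:safe} and \eqref{eq:bump} gives $f(X)=\Gamma(X,F(X))\pm e^{-\Omega(n)}$. If $S<n/M'$, then $|u_0|\le1/2$, except with probability $e^{-\Omega(n)}$. The input to the chain then has magnitude at most $2^{-n}$, so $f(X)=\Gamma(X,0)\pm e^{-\Omega(n)}$. Thus examples can be simulated at every scale. Lemma~\ref{lem:hard}(iii) holds with the same proof, and the reduction in Theorem~\ref{thm:main} applies.
\end{proof}

\section{Residual Networks and Analysis of Their Conditioning}\label{sec:res}
In this section, we show that typical residual networks belong to the class studied above. A residual network is given by
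\[
h_0=x,\qquad h_j=h_{j-1}+A_j\tanh(B_jh_{j-1})\quad(1\le j\le L),\qquad f(x)=Vh_L,
\]
with $h_j\in\R^d$ and $V\in\R^{p\times d}$. The layers may have any positive widths, with sum $N$. This has the form \eqref{eq:net}. Here $D=V$, the blocks of $A$ are $VA_j$, the blocks of $B$ are $B_j$, and $W_{ji}=B_jA_i$ for $i<j$. Put $J_0:=I$ and $J_j:=(I+A_jB_j)J_{j-1}$.

\begin{definition}[Stability]
A residual network is $K$-stable if the matrices $A_j$, $B_j$, $V$, $(VV^{\top})^{-1}$, $J_j^{-1}$ and all products $(I+A_j\Delta_jB_j)\cdots(I+A_i\Delta_iB_i)$ over consecutive layers have norm at most $K$.
\end{definition}

The last two requirements hold for near-identity layers. It is enough that $\|A_j\|\|B_j\|\le1/2$ for all $j$ and $\sum_j\|A_j\|\|B_j\|\le\frac12\log K$.

\begin{theorem}\label{thm:smooth}
Let $64\le d\le K$, $p\le d$ and $N\le\min\{pd,d^2/6\}$. Take any $K$-stable residual network. Add to every entry of the $A_j$, the $B_j$ and $V$ an independent uniform variable on $[-\sigma,\sigma]$, where $0<\sigma\le K^{-C}$. With probability at least $1-\delta$, the resulting network belongs to $\Net\big((K/\sigma\delta)^C\big)$.
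\end{theorem}
\begin{proof}
Now let $P$ denote $(K/\sigma\delta)^{O(1)}$.

\emph{Step 1: the gain.}
Each factor $I+A_j\Delta_jB_j$ changes by at most $\eta:=3K\sigma\sqrt{dN}$. Expanding in these changes, a product of consecutive factors changes by at most $K((1+K\eta)^L-1)$. Since $L\le N\le K^2$ and $\sigma\le K^{-C}$, every perturbed network is $2K$-stable. For $i<j$, the $(j,i)$ block of $(I-W\Delta)^{-1}$ is $B_j\Pi A_i\Delta_i$, where $\Pi$ is the product of the factors strictly between $i$ and $j$. So the gain is at most $P$.

\emph{Step 2: independent coordinates.}
The effective weights of different layers are dependent. To remove the dependence, consider the map $\Psi$ that sends the weights to
\[
\bar A_j:=J_j^{-1}A_j,\qquad\bar B_j:=B_jJ_{j-1},\qquad\bar V:=VJ_L .
\]
Linearizing the network shows that the $b_v$ are the rows of the $\bar B_j$. It also shows that $a_v=\bar V\bar a_v$, where the $\bar a_v$ are the columns of the $\bar A_j$. From $J_j-J_{j-1}=J_j\bar A_j\bar B_j$ we get
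\[
J_j^{-1}=(I-\bar A_j\bar B_j)\cdots(I-\bar A_1\bar B_1),
\]
so $\Psi$ has an explicit inverse. Consecutive products of these new factors equal $J_j^{-1}J_i$ and have norm at most $4K^2$. Let $\Omega$ be the cube of perturbed weights. The product rule now bounds $D\Psi$, $D^2\Psi$ and $(D\Psi)^{-1}$ by $P$ on $\Omega$. In particular, $\log|\det D\Psi|$ is $P$-Lipschitz there.

With probability at least $1-\delta/2$, the weights lie in the set $\Omega'$ of points at distance at least $1/P$ from the boundary of $\Omega$. A sufficiently short segment starting in $\Psi(\Omega')$ lifts to a path in $\Omega$ that is at most $P$ times as long. Hence there is $\tau\ge1/P$ with the following property. Every axis-parallel cube of side $\tau$ that meets $\Psi(\Omega')$ lies in $\Psi(\Omega)$, and the density of the new coordinates varies on it by a factor of at most $2$.

Tile space by cubes of side $\tau$. It suffices to bound the condition number with probability $1-\delta/4$ under the uniform law on one cube that meets $\Psi(\Omega')$. Under this law, $\bar V$, the $\bar a_v$ and the $b_v$ are independent. Their norms are at most $P$, and $|\bar V^{\top}y|\ge|y|/P$ for all $y$.

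\emph{Step 3: the families (C1)--(C3).}
For each member of a family, we choose a unit tensor $\chi$ that is orthogonal to all other members and does not depend on the neurons in that member. We then show that its inner product with the member is a homogeneous polynomial with a coefficient of magnitude at least $1/P$. Lemma~\ref{lem:cw} and a union bound make all these inner products at least $1/P$ in magnitude. This implies $\smin\ge1/P$.

For (C1), $\chi$ exists because $N-1<pd$. The polynomial in $(\bar a_v,b_v)$ has coefficient tensor $(\bar V^{\top}\otimes I)\chi$. For (C2), a symmetric $\chi$ exists because $N-1<\dim\Sy^2$.

For (C3), fix $u<v$. Every other pair contains a neuron $w\notin\{u,v\}$. So the other members lie in the sum over such $w$ of the spaces $\spn\{(y\wedge b_w)^{\otimes2}:y\in\R^d\}$. This sum does not depend on $b_u,b_v$, and its dimension is at most
\[
(N-2)\binom d2<\frac{d^2(d^2-1)}{12}.
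\]
The right side is the dimension of the space of algebraic curvature tensors. Choose $\chi$ in that space, orthogonal to the sum. The polynomial is $4\chi(b_u,b_v,b_u,b_v)$. By the polarization formula for curvature tensors, each entry of $\chi$ is a linear combination of boundedly many of its coefficients, with bounded weights. So one coefficient has magnitude at least $1/P$.

\emph{Step 4: the family (C4).}
If $p=1$, then (C1) gives $|a_v|\ge1/P$ and $\smin(b_v)\ge1/P$, and Lemma~\ref{lem:indep} applies. Let $p\ge2$ and $T_{vu}:=a_v\otimes\ell_v^2\ell_u^3$. Every member that involves neuron $w$ lies in
\[
\mathcal E_w:=a_w\otimes\ell_w^2\Sy^3+\R^p\otimes\ell_w^3\Sy^2 .
\]
The bounds on $N$ give
\[
\frac{\sum_w\dim\mathcal E_w}{\dim(\R^p\otimes\Sy^5)}\le\frac{N\binom{d+2}3+Np\binom{d+1}2}{p\binom{d+4}5}\le\frac{20}d+\frac{10}d<\frac12 .
\]
Choose a unit $\chi_v\in\R^p\otimes\Sy^5$ orthogonal to all $\mathcal E_w$ with $w\ne v$. It annihilates every member except $T_{vv}$ and does not depend on $(\bar a_v,b_v)$. For $u\ne v$, choose a unit $\chi_{vu}$ orthogonal to all $\mathcal E_w$ with $w\notin\{u,v\}$ and to $a_u\otimes\Sy^5$. This is possible because the last space has at most half the full dimension. The tensor $\chi_{vu}$ annihilates every member except $T_{vv}$ and $T_{vu}$, and it does not depend on $(\bar a_v,b_v,b_u)$.

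The inner products $\langle\chi_v,T_{vv}\rangle$ and $\langle\chi_{vu},T_{vu}\rangle$ are homogeneous of degree six in the indicated variables. Their coefficients are the entries of $(\bar V^{\top}\otimes I)\chi$, for the respective $\chi$, multiplied by positive integers. By Lemma~\ref{lem:cw}, all these inner products have magnitude at least $1/P$ with the required probability. For $T=\sum_{u,v}\theta_{vu}T_{vu}$, pairing with $\chi_v$ gives $|\theta_{vv}|\le P|T|$. Pairing with $\chi_{vu}$ then gives $|\theta_{vu}|\le P|T|$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:smooth} and Lemma~\ref{lem:reg} give the following unconditional statement.

\begin{corollary}
Let $\rho$ be multiscale, and let $f$ be a perturbed residual network as in Theorem~\ref{thm:smooth}. From noisy random examples, in time polynomial in $K/(\sigma\epsilon\delta)$, one can find with probability at least $1-\delta$ a network $\hat f$ with $|\hat f(x)-f(x)|\le\epsilon|x|$ for all $x\in\R^d$. The exponent does not depend on the depth.
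\end{corollary}

The hard instances can also be given this architecture.

\begin{proposition}
Theorem~\ref{thm:main} remains true if $\Net(K)$ is restricted to $K$-stable residual networks.
\end{proposition}
\begin{proof}
Take the network $(A,B,0,W)$ of Lemma~\ref{lem:hard}, with $W$ lower triangular. We have $BB^+=I$ and $\|B^+\|\le n^8$. Add an input coordinate $x_*$, let $V$ read this coordinate, and put
\[
B':=(B\ \ 0),\qquad A':=\begin{pmatrix}B^+W\\A\end{pmatrix}.
\]
Then $B'A'=W$. Let layer $v$ have one neuron, with row $B'_v$ and column $A'_v$. This residual network computes $x_*+f(x)$ and has the same condition number. Its consecutive products have the form $I+A'\Delta(I-W\Delta)^{-1}B'$. Since $B'_uA'_v=0$ for $u\le v$, we also have $J_j^{-1}=I-\sum_{v\le j}A'_vB'_v$. So the network is $n^{O(1)}$-stable. The reduction adds the known term $x_*$ to each label and subtracts it from the prediction.
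\end{proof}

\section{Conclusions}\label{sec:concl}
We showed that the distribution of input magnitudes decides the complexity of learning well-conditioned deep $\tanh$ networks from Gaussian scale mixtures. When small scales carry power-law mass without long gaps, a three-stage curriculum recovers the whole network from noisy examples in polynomial time. Otherwise, weak prediction is cryptographically hard. The class includes typical stable residual networks with up to quadratically many neurons, at any depth.

Two questions remain open. The first is whether a similar dichotomy holds with biases, where the leading nonlinear coefficient is a tensor of order three and no longer of order four. The second is whether residual networks with all weights randomly perturbed are still hard to learn at a single scale.

\end{document}
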